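# THE QUARTIC THRESHOLD BETWEEN WELL-POSEDNESS AND CONDITIONING IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We consider unconstrained minimum problems with $C^4$ data which depend on finitely many parameters and share a modulus of well-posedness $\alpha$. They are all well-conditioned if $\limsup_{t\to0}\alpha(t)/t^4=+\infty$. We prove that in infinite-dimensional Hilbert space no other modulus guarantees well-conditioning at even one parameter, already for convex polynomials of degree four under linear perturbations. For moduli $t^q$ and possibly nonconvex data we find the best Hölder exponent of the minimizer that is valid almost everywhere. The classical formula for the Hessian of the value function holds almost everywhere if $q\le4$, and may fail everywhere if $q>4$.

**Keywords:** modulus of well-posedness, conditioning, Hölder stability, polynomials on Hilbert space.

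**AMS subject classification:** 49K40, 90C31, 46G25.

## 1 Introduction

A modulus of well-posedness bounds the distance from the solution in terms of the excess cost. Well-conditioning means that the displacement of the solution is at most proportional to the change in the data. Zolezzi [1] studied the passage from the first property to the second. For uniformly convex functions under linear perturbations, his criterion [1, Prop. 4.1] applies to a quadratic modulus. With a weaker modulus the implication may fail, as his example $x^4/4-px$ shows.

In that example only the problem $p=0$ is ill-conditioned. This raises the question of what a modulus guarantees, when the data are smooth, at most parameters of a given family, or at least at one. For polynomial data in finite dimensions every modulus gives well-conditioning almost everywhere (Example 3.1). The setting of [1], however, is infinite-dimensional.

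We answer the question for unconstrained $C^4$ problems with finitely many parameters and a modulus independent of the parameter. The positive results hold in every Banach space, and their sharpness is proved in separable Hilbert space.

The main construction (Theorem 5.1) is a *uniformly convex polynomial of degree four on a Hilbert space which is ill-conditioned at every point of a $d$-dimensional ball of linear perturbations*. It yields an alternative (Theorem 5.2). Either $\limsup_{t\to0}\alpha(t)/t^4=+\infty$, and the modulus $\alpha$ forces well-conditioning everywhere, or $\alpha$ does not force it anywhere.

For a modulus $t^q$, without convexity assumptions, the minimizer $m(p)$ and the value function behave as follows.

| order | $\Vert m(p')-m(p)\Vert$ as $p'\to p$, for a.e. $p$ | Hessian formula (4) |
|---|---|---|
| $q<4$ | $O(\lvert p'-p\rvert)$ | holds a.e. |
| $q=4$ | $o(\lvert p'-p\rvert^{1/2})$; no larger exponent is valid for all families | holds a.e. |
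| $q>4$ | $O(\lvert p'-p\rvert^{2/q})$; this rate is attained | may fail everywhere |

Moreover, for $q\ge4$ every Hölder map into $R^l$ with exponent greater than $2/q$ is an affine image of the solution map of a quartic problem with such a modulus. If the degree and the order are allowed to grow, every Hölder map into $R^l$ is obtained from a convex polynomial problem.

Hölder estimates derived from growth conditions are classical, see [2, 3]. If all linear perturbations of a Hilbert space are allowed, the well-conditioned ones are dense, by the theory of Lipschitz smooth points [4]. Wang [5] has recently obtained a dense set of points of second-order Gâteaux differentiability for continuous convex functions there. These results give no information along a prescribed family. In finite dimensions, see [6] for generic semialgebraic problems, and [7] for the absolute continuity of roots of polynomials with smooth coefficients.

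That polynomials in infinite dimensions can be irregular goes back to Kupka [8]. From Douady [9] we take the idea of describing a compact set by the quadratic equations for the characters of an algebra; Pestov [10] obtained topological versions in Hilbert space. Lemma 6.2 is a quantitative form of a property introduced by Johnson [11]. As far as we know, these works contain neither the sharp growth estimates nor the convexity obtained here.

Section 4 contains the positive results. In Section 5 we construct the convex quartic. Section 6 treats the Hölder exponents, and Section 7 convex problems of higher degree.

## 2 Definitions and notations

Let $X$ be a real Banach space and $L$ the closed unit ball of $R^d$. A *smooth family* is a function $F:X\times R^d\to R$ of class $C^4$ whose derivatives of order at most four are bounded on bounded sets. Continuous polynomials are examples. Problem $(p)$ is the minimization of $F(\cdot,p)$ on $X$, and $V(p)$ is its value. The family is a *linear perturbation of $f$* if $F(x,p)=f(x)-p\cdot Ax$ with $A:X\to R^d$ linear and bounded.

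A *modulus* is a bounded nondecreasing function $\alpha:[0,+\infty)\to[0,+\infty)$ which vanishes exactly at $0$. We say that $F$ *has modulus* $\alpha$ if there is a bounded map $m:L\to X$ such that
$$F(x,p)\ge F(m(p),p)+\alpha(\|x-m(p)\|),\qquad x\in X,\ p\in L. \tag{1}$$
It *has order* $q$ if this holds with $\alpha(t)=\gamma\min(t,1)^q$ for some $\gamma>0$.

Since $F(m(p'),p')\le F(m(p),p')$, the bound on the mixed derivative gives
$$F(m(p'),p)-V(p)\le C|p'-p|\,\|m(p')-m(p)\|. \tag{2}$$
By (1) and (2), $m$ is continuous, and each problem $(p)$ is well-posed by perturbations in the sense of [1]. Its *condition number* is
$$\limsup_{p'\to p}\|m(p')-m(p)\|/|p'-p|.$$
The problem is *well-conditioned* if this number is finite, and *ill-conditioned* otherwise.

For $e\in R^d$ put
$$S(p,e)=\inf_{k\in X}D^2F(m(p),p)[(k,e),(k,e)]. \tag{3}$$
The *Hessian formula* at $p$ is the identity
$$D^2V(p)[e,e]=S(p,e)\quad\text{for every }e\in R^d. \tag{4}$$
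If $F_{xx}$ is invertible it reads $D^2V=F_{pp}-F_{px}F_{xx}^{-1}F_{xp}$.

The letter $C$ denotes constants which may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

## 3 Examples

**Example 3.1** Let $X=R^n$ and let $F$ be a polynomial with any modulus. Then $m$ is semialgebraic by the Tarski–Seidenberg theorem, hence differentiable outside a set of dimension less than $d$. Almost all problems are well-conditioned.

**Example 3.2** Let $X=L^4(-2,2)$, $d=1$ and
$$F(x,p)=\int_{-2}^2\big[x(s)^4/4-(p-s)x(s)\big]\,ds.$$
This family has order $4$, and $m(p)(s)=\sqrt[3]{p-s}$. Integrating between $p$ and $p'$ we get $\|m(p')-m(p)\|\ge|p'-p|^{7/12}/C$. Thus every problem is ill-conditioned.

The second example depends on the geometry of $L^4$, where no bounded quadratic form is coercive. Its cost is not finite on $L^2$. In the Hilbert setting, the difficulty is to obtain smoothness and growth in the same norm.

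## 4 Estimates from the modulus of well-posedness

Let $F$ be a smooth family with modulus $\alpha$. Since $V(p)=\min\{F(x,p):x\in m(L)\}$, the function $V(p)-C|p|^2$ is concave on $L$. Continuity of $m$ gives $\nabla V(p)=F_p(m(p),p)$.

By Alexandrov's theorem [12, Th. 13.51], at almost every interior point $\nabla V$ is differentiable and $V$ has the corresponding second-order expansion. We call these points *regular*. The following proposition uses standard arguments.

**Proposition 4.1** *(a) Every problem $(p)$ is well-conditioned if*
$$\limsup_{t\to0}\alpha(t)/t^4=+\infty. \tag{5}$$
*(b) If $F$ has order $q$, then $\|m(p')-m(p)\|=O(|p'-p|^{2/q})$ at every regular $p$.*

Proof. (a) Let $\|v\|=1$ and $0<t\le1$. Adding (1) at the points $m(p)\pm tv$ we obtain
$$2\alpha(t)\le t^2F_{xx}(m(p),p)[v,v]+Ct^4.$$
By (5) we can fix $t$ with $\alpha(t)>Ct^4$. So $F_{xx}(m(p),p)$ is coercive, and $F(\cdot,p)$ grows quadratically near $m(p)$. The conclusion follows from (2).

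(b) The functions $F(m(p),\cdot)$ and $V$ have the same value and gradient at $p$. Their difference at $p'$ is therefore $O(|p'-p|^2)$. Apply (1) to problem $(p')$. □

At the critical order more is true.

**Theorem 4.1** *Let $F$ be a smooth family of order $4$ on a Banach space. Then for almost every $p\in L$ the Hessian formula (4) holds, and*
$$\|m(p')-m(p)\|=o(|p'-p|^{1/2})\quad\text{as }p'\to p.$$

Proof. We shall use an elementary fact. If $u\ge0$ and $|u''''|\le K$ on $[-2,2]$, and $u(0)=0$, then
$$|u''|\le C(u(1)+K)\quad\text{on }[0,1]. \tag{6}$$
Indeed $u(s)=a_2s^2+a_3s^3+O(K)$ with $a_2\ge0$. The inequality $8u(1)\ge8u(1)-u(2)=4a_2+O(K)$ bounds $a_2$. The value $u(1)$ then bounds $|a_3|$.

At a regular point $p$, the quadratic form
$$\mathcal Q(k,e)=D^2F(m(p),p)[(k,e),(k,e)]-D^2V(p)[e,e]$$
is nonnegative, because $F(m(p)+tk,p+te)\ge V(p+te)$.

Fix $e$, and suppose that $c=\inf_k\mathcal Q(k,e)>0$. We claim that $t\mapsto S(p+te,e)$ has a strict local maximum at $0$.

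By translating and subtracting an affine function of the parameter, assume that $p$, $m(p)$, $V(p)$ and $\nabla V(p)$ vanish. Given $0<\varepsilon<1$, choose $k$ with $c'=\mathcal Q(k,e)\le c+\varepsilon^2$. Put
$$\Psi(x,t)=F(x+tk,te),\qquad H=\Psi_{xx}(0,0),\qquad \eta=\Psi_{xt}(0,0),\qquad B=\tfrac12\Psi_{xxt}(0,0).$$
Since $\mathcal Q(k+\lambda x,e)\ge c'-\varepsilon^2$ for every real $\lambda$, we have
$$|\eta(x)|\le\varepsilon H[x,x]^{1/2},\qquad x\in X. \tag{7}$$

Below, $t\ne0$ is small, depending on $k$ and $\varepsilon$. The constants $C,C_1$ do not depend on $k$ or $\varepsilon$. Let $h=m(te)-tk$ and
$$u(s)=F(m(te)-sh,te)-V(te).$$
Then $u(1)=c't^2/2+o(t^2)$ and $|u''''|\le C\|h\|^4$. By (1) and (6),
$$\|h\|^4\le Ct^2,\qquad \Psi_{xx}(h,t)[h,h]\le C_1t^2,\qquad \Psi_{xx}(0,t)[h,h]\le C_1t^2. \tag{8}$$

On one hand $\Psi_t(h,t)=\nabla V(te)\cdot e=tD^2V(0)[e,e]+o(t)$. On the other hand $\|h\|^2=O(|t|)$, so Taylor's formula gives
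$$\Psi_t(h,t)=t\Psi_{tt}(0,0)+\eta(h)+B[h,h]+o(t).$$
Therefore
$$\eta(h)+B[h,h]=-c't+o(t). \tag{9}$$

We also have $\Psi_{xx}(0,t)[h,h]=H[h,h]+2tB[h,h]+o(t^2)$. Together with (7), (8) and (9) this yields
$$H[h,h]\le Ct^2+2|t|H[h,h]^{1/2}.$$
Hence $H[h,h]\le Ct^2$ and $|\eta(h)|\le C\varepsilon|t|$. Using (9) again,
$$\Psi_{xt}(h,t)h=\eta(h)+2B[h,h]+o(t)=-2c't-\eta(h)+o(t).$$
For small $\varepsilon$ this has absolute value at least $c|t|$.

Now test (3), at the parameter $te$, with the vector $k+\lambda h$, where $\lambda=\pm c/(C_1t)$. For the appropriate sign, (8) gives
$$S(te,e)\le\Psi_{tt}(h,t)-c^2/C_1\le S(0,e)+\varepsilon^2+o(1)-c^2/C_1.$$
Taking $\varepsilon^2<c^2/C_1$ proves the claim.

A function of one real variable has at most countably many strict local maxima. So the set of regular $p$ with $S(p,e)>D^2V(p)[e,e]$ meets each line of direction $e$ in a countable set. This set is measurable, since $S(\cdot,e)$ is upper semicontinuous. By Fubini's theorem it is null.

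Apply this to the coordinate vectors $e_1,\dots,e_d$. For almost every $p$ and every $\varepsilon>0$ we find $k_i$ with $\mathcal Q(k_i,e_i)\le\varepsilon$. Let $T$ be the linear map with $Te_i=k_i$. As $\mathcal Q\ge0$, we get $\mathcal Q(Te,e)\le d\varepsilon|e|^2$ for all $e$. This proves (4). Finally, by (1),
$$\gamma\|m(p+e)-m(p)-Te\|^4\le(d\varepsilon/2+o(1))|e|^2\quad\text{as }e\to0,$$
and $\varepsilon$ is arbitrary. □

## 5 An approach by Dirac measures

We shall use weights on $R^n$ of the form $w\asymp(1+N)^{-s}$, where $N\ge0$ is continuous, even and subadditive, and $w$ is even and integrable. One of $N(\eta)$, $N(\xi-\eta)$ is at least $N(\xi)/2$, so
$$w*w\le Cw. \tag{10}$$
Let $\mathcal A$ be the Hilbert space of real functions with $\|g\|^2=(2\pi)^{-n}\int|\hat g|^2/w<\infty$. Its dual $\mathcal A^*$ consists of the real tempered distributions with $\|x\|^2=(2\pi)^{-n}\int|\hat x|^2w<\infty$. All Dirac measures $\delta_z$ belong to $\mathcal A^*$ and have the same norm.

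For $x\in\mathcal A^*$ consider the bilinear form $(Jx)(g_1,g_2)=x(g_1g_2)$. Its Fourier transform is $\hat x(\xi+\eta)$. By (10), its Hilbert–Schmidt norm is at most $C\|x\|$. In particular $\|g_1g_2\|\le C\|g_1\|\|g_2\|$, so $\mathcal A$ is an algebra.

Define the continuous quadratic map
$$G(x)=x\otimes x-Jx,\qquad G(x)(g_1,g_2)=x(g_1)x(g_2)-x(g_1g_2), \tag{11}$$
with values in the Hilbert space of Hilbert–Schmidt forms on $\mathcal A$. It vanishes at every $\delta_z$, and
$$G(\delta_z+h)=\Lambda_zh+h\otimes h,\qquad \Lambda_zh=\delta_z\otimes h+h\otimes\delta_z-Jh. \tag{12}$$

For a nonempty compact $M\subset R^n$, fix a test function $\zeta$ equal to $1$ near $M$. Multiplying by $\zeta$, we may apply distributions supported in $M$ to functions which are locally in $\mathcal A$. Multiplication by a smooth function is a bounded operator on these distributions. Put
$$E_M=\{x\in\mathcal A^*:\operatorname{supp}x\subset M,\ x(1)=1\},\qquad X_M=E_M-E_M.$$
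Our families will be defined on the affine space $E_M$. A translation carries them to the separable Hilbert space $X_M$.

**Theorem 5.1** *For every $d\ge1$ there are a separable Hilbert space $X$, a continuous polynomial $f$ of degree four on $X$, a bounded linear map $A:X\to R^d$ and $\gamma>0$ with the following properties.*

*(a) For all $x,x'\in X$ and $0<t<1$,*
$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x')-\gamma t(1-t)\|x-x'\|^4.$$

*(b) The minimizer $m(p)$ of $f(x)-p\cdot Ax$ satisfies*
$$\|m(p')-m(p)\|^2\asymp|p'-p|^2\log(3+1/|p'-p|),\qquad p\ne p'\text{ in }L. \tag{13}$$

*Thus the family has order $4$, and problem $(p)$ is ill-conditioned for every $p\in L$.*

For the rest of this section $n=2$, $w(\xi)=(1+|\xi|^2)^{-2}$, and $M$ is the closed unit disc. Then $\mathcal A=H^2(R^2)$, with $\|g\|=\|(1-\Delta)g\|_2$. Points of the plane are written $y=(y_1,y_2)$.

Given $v\in X_M$ and $\tau\in R^2$, put
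$$Y_i=y_i-\tau_i,\qquad a^2=\|Y_1v\|^2+\|Y_2v\|^2,\qquad \varphi=(1-\Delta)^{-2}v.$$
Thus $x(\varphi)=\langle x,v\rangle$ for $x\in\mathcal A^*$. The next two lemmas show that $a^2$ controls the negative part of the Hessian of $\|G\|^2$. Their constants do not depend on $\tau$.

**Lemma 5.1** *We have*
$$\|\varphi\|_{H^1}+\|Y_i\varphi\|+\|Y_i\Delta\varphi\|_2\le Ca,\qquad i=1,2. \tag{14}$$
*If $\|v\|=1$ and $\tilde\varphi=\varphi-\varphi(\tau)$, then the functions $b=\tilde\varphi^2-\varphi(\tau)^2$ and $\psi=\tilde\varphi^3+\varphi(\tau)^3$ belong to $\mathcal A$, and*
$$\|b\|\le Ca,\qquad|v(\psi)|\le Ca^2. \tag{15}$$

Proof. For a Schwartz function $g$ write
$$g-g(\tau)=\sum_iY_ig_i,\qquad g_i(y)=\int_0^1\partial_ig(\tau+t(y-\tau))\,dt.$$
Then $\|g_i\|_\infty\le C\|g\|_{H^3}$. For $j=1,2$, a change of variables gives
$$\|D^jg_i\|_2\le\|D^{j+1}g\|_2\int_0^1t^{j-1}dt.$$
Hence $\|\zeta g_i\|\le C\|g\|_{H^3}$. Since $v(1)=0$,
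$$|v(g)|=\Big|\sum_i(Y_iv)(\zeta g_i)\Big|\le Ca\|g\|_{H^3}.$$
This means $\|\varphi\|_{H^1}=\|v\|_{H^{-3}}\le Ca$. The other two bounds in (14) follow from
$$(1-\Delta)^2(Y_i\varphi)=Y_iv-4(1-\Delta)\partial_i\varphi,\qquad Y_i\Delta\varphi=\Delta(Y_i\varphi)-2\partial_i\varphi.$$

Now let $\|v\|=\|\varphi\|=1$, so that $\|\varphi\|_\infty\le C$. By the Sobolev and Poincaré inequalities, the oscillation of a function $g$ on the unit disc is at most $C(\|\nabla g\|_2+\|D^2g\|_2)$. Rescale this to the disc of center $\tau$ and radius $|y-\tau|$. In the plane $\|\nabla g\|_2$ is invariant under dilations, so
$$|\tilde\varphi(y)|\le C(a+|y-\tau|).$$
By (14) and Ladyzhenskaya's inequality $\|g\|_4^2\le C\|g\|_2\|\nabla g\|_2$,
$$\|\tilde\varphi\Delta\varphi\|_2\le Ca,\qquad\|\nabla\varphi\|_4^2\le Ca. \tag{16}$$

The functions $b,\psi$ are polynomials in $\varphi$ without constant term, so they lie in $\mathcal A$. We have $|b|\le C|\varphi|$ and $\Delta b=2\tilde\varphi\Delta\varphi+2|\nabla\varphi|^2$. This gives the first bound in (15). Finally,
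$$v(\psi)=\int\big(\varphi\psi+2\nabla\varphi\cdot\nabla\psi\big)+\int\Delta\varphi\,\big(3\tilde\varphi^2\Delta\varphi+6\tilde\varphi|\nabla\varphi|^2\big).$$
In absolute value, the first integral is at most $C\|\varphi\|_{H^1}^2$, and the second is at most $Ca^2$ by (16). □

**Lemma 5.2** *Let $\Gamma(x)=\|G(x)\|^2$. For all $x\in\mathcal A^*$, $v\in X_M$ and $\tau\in R^2$,*
$$\tfrac12D^2\Gamma(x)[v,v]\ge-C_0a^2. \tag{17}$$

Proof. Assume $\|v\|=1$. Write $x=\delta_\tau+h$ and $T=\Lambda_\tau v+h\otimes v+v\otimes h$. Since $(\Lambda_\tau h)(\varphi,\varphi)=-h(b)$, formula (12) gives
$$\tfrac12D^2\Gamma(x)[v,v]=\|T\|^2+2\langle G(x),v\otimes v\rangle=\|T\|^2+2\langle h,v\rangle^2-2h(b).$$
To estimate $h(b)$, evaluate the form $T$ at $(b,\varphi)$. As $(\Lambda_\tau v)(b,\varphi)=-v(\psi)$ and $v(\varphi)=1$,
$$T(b,\varphi)=-v(\psi)+h(b)+v(b)\langle h,v\rangle.$$
Hence
$$|h(b)|\le\|b\|\big(\|T\|+|\langle h,v\rangle|\big)+|v(\psi)|.$$
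Completing the squares, the left side of (17) is at least $-\frac32\|b\|^2-2|v(\psi)|$. Apply (15). □

Proof of Theorem 5.1. First let $d=2$. For $x\in E_M$ put
$$\tau(x)=(x(y_1),x(y_2)),\qquad\Phi(x)=\sum_i\|(y_i-\tau_i(x))x\|^2,$$
and, with a constant $K$ to be chosen,
$$f_0=\Gamma+2C_0\Phi+K(|\tau|^2+|\tau|^4).$$
This is a continuous polynomial of degree four. We show that it is convex.

Fix $x\in E_M$ and $v\in X_M$. Define $Y_i$ and $a$ with $\tau=\tau(x)$, and put $\sigma=(v(y_1),v(y_2))$. Then
$$\tfrac12D^2\Phi(x)[v,v]=\sum_i\|Y_iv-\sigma_ix\|^2-2\sum_i\sigma_i\langle Y_ix,v\rangle.$$
By (14), $|\langle Y_ix,v\rangle|=|x(Y_i\varphi)|\le Ca\|x\|$. So the right side is at least $a^2+|\sigma|^2\|x\|^2-Ca|\sigma|\|x\|$, whence
$$\tfrac12D^2\Phi(x)[v,v]\ge\max\{a^2/2-C|\sigma|^2\|x\|^2,\ -Ca^2\}. \tag{18}$$

We have $a\le C(1+|\tau|)\|v\|$. Also, directly from (11),
$$\tfrac12D^2\Gamma(x)[v,v]\ge(2\|x\|^2-C\|x\|)\|v\|^2.$$
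By the second bound in (18) there is $R$ such that the Hessian of $\Gamma+2C_0\Phi$ is nonnegative when $\|x\|\ge R(1+|\tau|)$. At the remaining points, (17) and the first bound in (18) give
$$\tfrac12D^2(\Gamma+2C_0\Phi)(x)[v,v]\ge-CR^2(1+|\tau|)^2|\sigma|^2.$$
Half the Hessian of $|\tau|^2+|\tau|^4$ in the direction $v$ is at least $(1+2|\tau|^2)|\sigma|^2$. Hence $f_0$ is convex for large $K$.

Put $f=f_0/(6K)$ and $A=\tau$. The convex quartic $u(s)=f(x+sv)$ has leading coefficient $a_4\ge\|v\|^4/(6K)$. Thus $u''(s)\ge12a_4(s-s_0)^2$ for some $s_0$. The Green function of $-d^2/ds^2$ on $[0,1]$ is at least $t(1-t)s(1-s)$, so
$$tu(1)+(1-t)u(0)-u(t)\ge t(1-t)\int_0^1s(1-s)u''(s)\,ds\ge t(1-t)a_4/10.$$
This proves (a).

The functions $\Gamma$ and $\Phi$ are nonnegative and vanish at $\delta_y$, $y\in M$, while $\tau(\delta_y)=y$. Therefore $m(p)=\delta_y$, where $y$ minimizes $(|y|^2+|y|^4)/6-p\cdot y$. This means $p=(1+2|y|^2)y/3$, which defines a bi-Lipschitz bijection of the unit disc. Now (13) follows from
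$$\|\delta_{y'}-\delta_y\|^2=\frac1{4\pi^2}\int\frac{|1-e^{i\xi\cdot(y'-y)}|^2}{(1+|\xi|^2)^2}\,d\xi\asymp|y'-y|^2\log(3+1/|y'-y|).$$

For $d=1$, restrict $p$ to a diameter. For arbitrary $d$, take the direct sum of $d$ copies of the one-parameter family. □

**Theorem 5.2** *For a modulus $\alpha$ and $d\ge1$ the following are equivalent:*

*(i) condition (5) holds;*

*(ii) in every smooth family with modulus $\alpha$ on a Banach space, all problems are well-conditioned;*

*(iii) every linear perturbation with modulus $\alpha$ of a continuous convex quartic polynomial on a separable Hilbert space contains at least one well-conditioned problem.*

Proof. By Proposition 4.1, (i) implies (ii), which implies (iii). If (i) fails, then $\alpha(t)\le Ct^4$ for all $t$, because $\alpha$ is bounded. A large multiple of the family of Theorem 5.1 then has modulus $\alpha$, so (iii) fails. □

**Remark 5.1** Let $d=1$, and restrict the family of Theorem 5.1 to increasing finite-dimensional subspaces with dense union. The restrictions have common bounds on their derivatives and a common modulus of convexity. Their solution paths are continuous and semialgebraic, and they converge pointwise to $m$ by (1). By (13), $m$ has infinite length on every interval. Hence the integral of the condition number of these Ritz approximations over any interval tends to $+\infty$.

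## 6 Application to Hölder stability

The map $G$ also shows that the estimates of Section 4 are sharp.

**Theorem 6.1** *Let $0<\beta<\theta\le1$ with $\beta\ne1/2$, and let $\mu:L\to R^l$ be Hölder continuous with exponent $\theta$. There is a linear perturbation of a continuous quartic polynomial on a separable Hilbert space with the following properties:*

*(a) it has order $q=\max\{4,2/\beta\}$;*

*(b) $\|m(p')-m(p)\|\asymp|p'-p|^\beta$ for $p,p'\in L$;*

*(c) $\mu(p)=Pm(p)$ on $L$ for a continuous affine map $P$;*

*(d) $V(p)=-|p|^2/2$, and if $\beta<1/2$ the Hessian formula (4) fails at every $p\in L$, in every direction $e\ne0$.*

Write the points of $R^n=R^d\times R^l$ as $z=(z',z'')$. Put
$$\kappa=1/\theta,\qquad b=\beta/\theta\in(0,1),\qquad Q=\kappa d+l,$$
$$N(z)=|z'|^\theta+|z''|,\qquad D_\rho z=(\rho^\kappa z',\rho z'').$$
Then $N(D_\rho z)=\rho N(z)$ and $\det D_\rho=\rho^Q$. We use the spaces of Section 5 with
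$$w=(1+N)^{-Q-2b},\qquad M=\{z(p):p\in L\},\qquad z(p)=(p,\mu(p)).$$

If $z-\bar z=D_\rho u$ with $N(u)=1$, then
$$\|\delta_z-\delta_{\bar z}\|^2=(2\pi)^{-n}\rho^{2b}\int|1-e^{i\xi\cdot u}|^2(\rho+N(\xi))^{-Q-2b}d\xi.$$
The integral converges even for $\rho=0$, since $b<1$ and $|\xi|\le N(\xi)$ when $N(\xi)\le1$. So for $z,\bar z$ in a bounded set, and $p,p'\in L$,
$$\|\delta_z-\delta_{\bar z}\|\asymp N(z-\bar z)^b,\qquad\|\delta_{z(p')}-\delta_{z(p)}\|\asymp|p'-p|^\beta. \tag{19}$$

Let $[g]^2=(2\pi)^{-n}\int|\hat g|^2N^{Q+2b}$ and $g_{c,\rho}(z)=g(D_{1/\rho}(z-c))$. A change of variables gives
$$\rho^{-b}[g]\le\|g_{c,\rho}\|\le\rho^{-b}\|g\|,\qquad0<\rho\le1. \tag{20}$$
Fix a test function $\chi$ supported in $\{N<1\}$ and equal to $1$ on $\{N\le1/2\}$.

**Lemma 6.1** *For $g\in\mathcal A$ we have $\|\chi(g-g(0))\|\le C[g]$. If $\|g\|\le1$ and $0<\rho\le1$, then $u=\chi_{c,\rho}(g-g(c))$ satisfies $\|u\|\le C$ and $\|u^2\|\le C\rho^b$.*

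Proof. Write $g=g_0+g_1$, where $\hat g_0$ is the restriction of $\hat g$ to $\{N\le1\}$. Then $\|g_1\|+|g_1(0)|\le C[g]$. The function $N^{2-Q-2b}$ is integrable near $0$. By the Cauchy–Schwarz inequality, each derivative of $g_0$ of positive order is therefore bounded by $C[g]$. This proves the first assertion.

For the second, write $g=\tilde g_{c,\rho}$, so that $[\tilde g]\le\rho^b$ by (20). Then $u=\tilde u_{c,\rho}$, where $\tilde u=\chi(\tilde g-\tilde g(0))$ satisfies $\|\tilde u\|\le C\rho^b$ and $\|\tilde u^2\|\le C\rho^{2b}$. Use (20) again. □

We also need a decomposition of the coordinate functions. Fix $c\in M$ and $i\le d$, and let $\ell(z)=z_i-c_i$. Put
$$\ell_1=\ell\zeta(1-\chi_{c,1}),\qquad\ell_\rho=\ell(\chi_{c,2\rho}-\chi_{c,\rho})\quad\text{for }\rho=\tfrac12,\tfrac14,\dots.$$
For dyadic $r\le1$ we have, near $M$,
$$\ell=\ell\chi_{c,r}+\sum_{r\le\rho\le1}\ell_\rho. \tag{21}$$
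By (20) and the choice of $\chi$,
$$\|\ell\chi_{c,r}\|\le Cr^{\kappa-b},\qquad\|\ell_\rho\|\,\|\chi_{c,\rho/2}\|\le C\rho^{\kappa-2b},\qquad\ell_\rho\chi_{c,\rho/2}=0. \tag{22}$$
For $x$ supported in $M$ write $\tau(x)=(x(z_1),\dots,x(z_d))$.

**Lemma 6.2** *There is $\varepsilon_0>0$ with the following property. If $x\in E_M$, $0<\varepsilon\le\varepsilon_0$ and $\|G(x)\|\le\varepsilon^2$, then for some $c=(c',c'')\in M$*
$$\|x-\delta_c\|\le C\varepsilon,\qquad|\tau(x)-c'|\le C(\varepsilon^2+\varepsilon^{1/\beta}).$$

Proof. The assumption gives
$$|x(g_1)x(g_2)-x(g_1g_2)|\le\varepsilon^2\|g_1\|\|g_2\|. \tag{23}$$

We first locate $x$ by descending through the scales. Write $\chi$ as a sum of $j$ test functions, each supported in a translate of $\{N\le1/4\}$. Suppose $x(\chi_{c,\rho})\ge1/2$. Then one of the rescaled summands, say $\psi$, has $x(\psi)\ge1/(2j)$. There is $\bar c$ with $\psi\chi_{\bar c,\rho/2}=\psi$, so (20) and (23) give
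$$|x(\chi_{\bar c,\rho/2})-1|\le C\varepsilon^2\rho^{-2b}.$$
Hence $x(\chi_{\bar c,\rho/2})\ge1/2$, provided $\rho^b\ge K\varepsilon$ for a suitable constant $K$.

Since $x(\zeta)=1$, the same argument applied to a decomposition of $\zeta$ starts the process at $\rho=1$ when $\varepsilon_0$ is small. We end with a point $c$ and a radius $r$ such that $r^b\asymp\varepsilon$ and $x(\chi_{c,r})\ge1/2$.

Let $E=\|x-\delta_c\|$, $\|g\|\le1$ and $u=\chi_{c,r}(g-g(c))$. By (23),
$$x(\chi_{c,r})\,(x(g)-g(c))=x(u)+O(\varepsilon).$$
As $u(c)=0$, Lemma 6.1 and (23) also give
$$x(u)^2\le(x-\delta_c)(u^2)+C\varepsilon^2\le C(E\varepsilon+\varepsilon^2).$$
Taking the supremum over $g$ we obtain $E^2\le C(E\varepsilon+\varepsilon^2)$, so $E\le C\varepsilon$. The support of $\chi_{c,r}$ meets $M$. By (19) we may move $c$ to a point of $M$ and keep this estimate.

Now choose a dyadic $r$ with $r^b\asymp\varepsilon$, so large that $x(\chi_{c,\rho/2})\ge1-C\varepsilon\rho^{-b}\ge1/2$ for $r\le\rho\le1$. By (22) and (23),
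$$|x(\ell_\rho)|\le C\varepsilon^2\rho^{\kappa-2b},\qquad|x(\ell\chi_{c,r})|=|(x-\delta_c)(\ell\chi_{c,r})|\le Cr^\kappa.$$
Insert these bounds in (21). Since $\kappa\ne2b$, the geometric sum is dominated by one of its end terms. Thus $|x(\ell)|\le C(\varepsilon^2+r^\kappa)$, and $r^\kappa\asymp\varepsilon^{1/\beta}$. □

Proof of Theorem 6.1. On $E_M$ put
$$F(x,p)=\tfrac12\|G(x)\|^2+\tfrac12|\tau(x)|^2-p\cdot\tau(x).$$
Then $m(p)=\delta_{z(p)}$ is a minimizer, $V(p)=-|p|^2/2$, and
$$2(F(x,p)-V(p))=\|G(x)\|^2+|\tau(x)-p|^2.$$
Suppose that this quantity is at most $\varepsilon^4$, with $0<\varepsilon\le\varepsilon_0$. The point $c$ of Lemma 6.2 satisfies $|c'-p|\le C(\varepsilon^2+\varepsilon^{1/\beta})$. By (19),
$$\|x-m(p)\|\le C(\varepsilon+\varepsilon^{2\beta})\le C\varepsilon^{4/q}.$$
This proves (a). Part (b) is (19), and (c) holds with $Px=x(z'')$.

Let $\beta<1/2$, that is, $\kappa>2b$. For $k\in X_M$ and $c=z(p)$, (22) gives $k(\ell_\rho)=(\Lambda_ck)(\ell_\rho,\chi_{c,\rho/2})$. Letting $r\to0$ in (21), we obtain $|\tau(k)|\le C_2\|\Lambda_ck\|$. Hence, for $e\ne0$,
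$$S(p,e)=\inf_k\big\{\|\Lambda_ck\|^2+|\tau(k)|^2-2e\cdot\tau(k)\big\}\ge-\frac{|e|^2}{1+C_2^{-2}}>-|e|^2.$$
This proves (d). □

**Corollary 6.1** *Let $q>0$ and $0<\beta<1$. A smooth family of order $q$ satisfying*
$$\|m(p')-m(p)\|\ge|p'-p|^\beta/C,\qquad p,p'\in L,$$
*exists if and only if either $q=4$ and $\beta>1/2$, or $q>4$ and $\beta\ge2/q$. In these cases it can be taken to be a linear perturbation of a quartic polynomial on a separable Hilbert space.*

Proof. Necessity follows from Proposition 4.1 and Theorem 4.1. For sufficiency apply Theorem 6.1 with $\theta=1$ and $\mu=0$, using the exponent $\beta$ if $q=4$ and the exponent $2/q$ if $q>4$. □

## 7 Convex problems of higher degree

In Theorem 5.1 well-conditioning fails by a logarithmic factor. With higher degree and order, and with perturbations which are no longer linear, convex problems can have arbitrary Hölder behavior.

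**Theorem 7.1** *Let $\mu:L\to R^l$ be Hölder continuous with any positive exponent. There are a separable Hilbert space $X$ and a continuous polynomial $F$ on $X\times R^d$ such that $F(\cdot,p)$ is convex for $p\in L$, $F$ has some finite order, and $\mu(p)=Pm(p)$ for a continuous affine map $P$.*

Proof. Keep the notation of Section 6, with any admissible $\beta$. For $x\in E_M$ put
$$\sigma(x)=\|x\|^2-\|\delta_0\|^2,\qquad B(x,p)=\sum_{i\le d}\|(z_i-p_i)x\|^2.$$
Let $p\in L$, $c=z(p)$ and $h=x-\delta_c$. Then
$$\sigma=2\langle\delta_c,h\rangle+\|h\|^2. \tag{24}$$
We claim that for some even $j\ge4$,
$$|\langle\delta_c,h\rangle|^{j-1}\le CB\qquad\text{whenever }\sigma(x)\le1. \tag{25}$$

Let $\varphi\in\mathcal A$ represent $\delta_c$, so that $|\hat\varphi|=w$ and $\langle\delta_c,h\rangle=h(\varphi-\varphi(c))$. Fix $b_1$ with $b<b_1<\min\{1,2b\}$. Then $\varphi$ belongs to the space defined with $b_1$ in place of $b$. Apply (20) and the first part of Lemma 6.1 in that space, and then (20) in $\mathcal A$. This gives
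$$\|\chi_{c,\rho}(\varphi-\varphi(c))\|\le C\rho^{b_1-b},\qquad0<\rho\le1.$$

On $M\cap\operatorname{supp}(1-\chi_{c,\rho})$ we have $|z'-p|\ge\rho^\kappa/C$. Cutting off the functions $(z_i-p_i)/|z'-p|^2$ at this scale, we obtain test functions $\psi_i$ such that
$$1-\chi_{c,\rho}=\sum_{i\le d}(z_i-p_i)\psi_i\ \text{ near }M,\qquad\|\psi_i\|\le C\rho^{-\nu},$$
with a fixed $\nu>0$. Since $(z_i-p_i)h=(z_i-p_i)x$, it follows that
$$|\langle\delta_c,h\rangle|\le C\big(\rho^{b_1-b}\|h\|+\rho^{-\nu}\sqrt B\big).$$
When $\sigma\le1$, the norm of $h$ is bounded. Optimizing in $\rho$ proves (25).

By (24) and (25), $|\sigma|^{j-1}\le C_3B$ whenever $\sigma<0$. Put $K=2jC_3$ and
$$F=\sigma^j+K\sigma B+K'B.$$
For $v\in X_M$ let $B_v=\sum_{i\le d}\|(z_i-p_i)v\|^2\le C\|v\|^2$. Differentiating in $x$,
$$D^2(\sigma^j)[v,v]\ge2j\sigma^{j-1}\|v\|^2,$$
$$D^2(\sigma B)[v,v]\ge2B\|v\|^2+2\sigma B_v-8\|x\|\|v\|\sqrt{BB_v}\ge B\|v\|^2-C(1+\|x\|^2)B_v.$$
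Writing $\sigma_+=\max\{\sigma,0\}$, we obtain
$$D^2F[v,v]\ge2j\sigma_+^{j-1}\|v\|^2+\big(2K'-CK(1+\|x\|^2)\big)B_v.$$
The right side is nonnegative for large $\|x\|$, whatever $K'\ge0$ is. A large $K'$ makes it nonnegative everywhere. So $F(\cdot,p)$ is convex.

Take also $K'\ge K\|\delta_0\|^2+1$. Then $F\ge\sigma^j+B$, while $F(\delta_c,p)=0$. If $F\le1$, (24) and (25) give $\|h\|^2\le CF^{1/j}$. Thus $F$ has order $2j$, with $m(p)=\delta_{z(p)}$, and again $Px=x(z'')$. □

The exponents of Corollary 6.1 are optimal among all smooth families. We have not determined the optimal exponent for convex families of a given order $q\ge4$.
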